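# Limits of Robust Counterparts in Convex–Concave Robust Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove that a convex–concave robust constraint with simple data need not have a robust counterpart in the standard convex modeling classes. We allow counterparts with auxiliary variables, linear matrix inequalities, convex polynomial inequalities of bounded degree, and arbitrary closed convex constraints on at most $n$ affine expressions each. For every $n$ and every exponent $\alpha$, we construct one robust constraint such that any counterpart of this kind that describes its feasible set to accuracy $\varepsilon$ has size at least $c\,\varepsilon^{-\alpha}$, with $c>0$ independent of $\varepsilon$. In particular, none is exact. The constraint is linear in the decision, and the uncertainty set is a Euclidean ball. Its dependence on the uncertainty is a concave quartic for every decision in a domain given by one linear matrix inequality. The same bound holds for a convex quartic constraint with affine spectrahedral uncertainty. In contrast, a projected gradient system with a fixed number of states solves both problems, with error $O(1/T)$ for its time average.**

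## I. Introduction

Many decisions in control and operations must respect constraints whose data are known only to lie in a given set. Robust optimization ($\mathcal{RO}$) enforces such a constraint for every element of that set [1]. The convex–concave case, in which the constraint is convex in the decision and concave in the uncertainty, is regarded as the tractable one, because finding the worst case is itself a convex problem.

The usual treatment replaces the robust constraint by a robust counterpart (RC), a finite system of explicit convex constraints that a solver accepts. Conic duality gives an RC for biaffine constraints [1], and Fenchel duality covers many nonlinear ones [2], [3]. Sum-of-squares-convex polynomial constraints with affine spectrahedral uncertainty lead to exact semidefinite programs [4]. Juditsky and Nemirovski [5] developed a calculus for convex–concave functions that have a conic representation, and suggested that this requirement is not very restrictive. When a modeling class lacks an exact description, it may still contain an approximate one whose size is logarithmic in the inverse accuracy [6].

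Other methods work directly with the constraint function. They include first-order algorithms [7], [8] and the continuous-time dynamics of Ebrahimi, Elia and Vaidya [9]. The case made in [9] is that reformulation proceeds one problem class at a time, and that some convex–concave problems have no known RC. This leaves open whether the obstacle is real. A more complete calculus, perhaps with a few new cones, might reformulate every convex–concave constraint whose nominal instances and uncertainty set are easy to model. In fact, the example offered in [9] has an exact RC (Section VII).

Known limits of semidefinite modeling do not settle this question. Scheiderer [10] showed that some convex semialgebraic sets, including cones of nonnegative polynomials, have no semidefinite representation. Size lower bounds are known for combinatorial polytopes [11] and separable states [12], and a recent preprint gives one for the matching polytope [13]. These sets can be written through robust constraints. The direct ways of doing so, however, either give up concavity or place the hard set inside the uncertainty set. Our contributions are as follows.

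We show that robustification alone creates the obstacle. For every $n$ and $\alpha$, we construct a convex–concave robust *linear* constraint with a *ball* as its uncertainty set and one linear matrix inequality (LMI) as its decision domain. With a linear cost, every nominal problem is therefore a semidefinite program. Nevertheless, every $\varepsilon$-accurate RC has size at least $c\,\varepsilon^{-\alpha}$ (Theorem 1). The RC may use LMIs, convex polynomial inequalities of bounded degree, and arbitrary closed convex constraints of dimension $n$. Hence no finite library of additional convex functions completes the reformulation approach. A dual construction gives the same bound for a convex quartic constraint that is affine in the uncertainty. To the best of our knowledge, even the failure of exact semidefinite representability is new for these two classes.

The proof has three parts. We first find a quartic form that is not a sum of squares, although its Hessian is one along every low-dimensional space of directions. This refines the existence of convex forms that are not sums of squares [14], [15], and uses a random-tensor argument of the kind in [16]. We then turn a small RC into a factorization by polynomials. The link between formulations and factorizations comes from [17], [18], and our smoothing estimate is a variant of the Fourier proof of projection theorems [19]. Finally, we exclude polynomial factorizations of every size. Testing translates of a form at a generic point is Scheiderer's idea [10]. Here it must survive limits of matrices of unbounded order, and must also handle constraints other than LMIs.

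Section III defines the counterparts that we consider, and Section IV constructs the two constraints. Section V proves the lower bound. Section VI gives the comparison with dynamics. Examples and conclusions follow in Sections VII and VIII, and two proofs are deferred to the Appendix.

## II. Notation

The Euclidean norm of a vector, or of the entries of a matrix or tensor, is $|\cdot|$. The Schatten norm $\|X\|_q$ is the $\ell_q$ norm of the singular values of $X$. A form is a homogeneous polynomial, and SOS means sum of squares. A spectrahedron is a set defined by an LMI. We write $\mathcal I=[0,1]^k$ and $\mathcal I'=(1/4,3/4)^k$.

Positive constants $c$ and $C$ may change from line to line. They never depend on the accuracy or on the formulation.

## III. Robust Optimization Problems and Their Counterparts

It is enough to consider one robust constraint:

$$
\mu:=\min_{x\in\mathcal X} f_0(x)\quad\text{s.t.}\quad \mathcal F(x):=\max_{u\in\mathcal U}f(x,u)\le 0. \tag{1}
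$$

**Assumption 1.** *The sets $\mathcal X$ and $\mathcal U$ are compact and convex, and $f_0$ and $f$ have locally Lipschitz gradients. The cost $f_0$ is convex. The function $f(\cdot,u)$ is convex for each $u\in\mathcal U$, and $f(x,\cdot)$ is concave for each $x\in\mathcal X$. Some $x\in\mathcal X$ satisfies $\mathcal F(x)<0$.*

### Exact and Approximate Counterparts

**Definition 1.** *Let $n\ge1$ and $D\ge4$. An $(n,D)$-formulation is a finite system of constraints on $\xi=(x,w)\in\mathbb R^\nu$, each of one of the following types:*

- *(T1) $\mathcal A(\xi)\succeq0$, where $\mathcal A$ is an affine symmetric matrix of any order;*
- *(T2) $\phi(\xi)\le0$, where $\phi$ is a convex polynomial on $\mathbb R^\nu$ of degree at most $D$;*
- *(T3) $\pi(\xi)\in\mathcal C$, where $\pi:\mathbb R^\nu\to\mathbb R^n$ is affine and $\mathcal C$ is any closed convex set.*

*Its size is the sum of $\nu$, the number of constraints, and the orders of its LMIs. It describes the set $\mathcal R$ of all $x$ for which some $(x,w)$ is feasible.*

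**Definition 2.** *A formulation is an exact RC of (1) if $\mathcal R=\{x\in\mathcal X:\mathcal F(x)\le0\}$. It is an $\varepsilon$-RC if*

$$
\{x\in\mathcal X:\mathcal F(x)\le-\varepsilon\}\subseteq\mathcal R\subseteq\{x\in\mathcal X:\mathcal F(x)\le\varepsilon\}. \tag{2}
$$

**Remark 1 (Scope of the Definitions).** *Type (T1) includes linear and second-order cone constraints. With $n=3$, type (T3) includes exponential and power cones. For larger $n$, it includes any fixed finite library of closed convex functions and their conjugates. Some restriction of this kind is necessary, since $\mathcal F(x)\le0$ is itself a convex constraint. Integer variables and nonconvex constraints are excluded.*

**Remark 2.** *Condition (2) covers both safe approximations and relaxations. As usual, an RC replaces the constraint independently of the cost $f_0$. It may depend on $\varepsilon$ in any way, and its coefficients are unrestricted.*

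## IV. Two Convex–Concave Constraints

### A Quartic Form

Let $\Sigma_n$ be the set of finite sums of quartic forms on $\mathbb R^k$, each of which is either the square of a quadratic form or a nonnegative form that depends on at most $n$ linear forms.

**Lemma 1.** *[Quartic form] For each $n$ there is a constant $C_n$ with the following property. If $d\ge1$ and $k\ge C_nd^2$, there is a nonnegative quartic form $p$ on $\mathbb R^k$ such that*

1. *$p\notin\Sigma_n$;*
2. *for every subspace $V\subseteq\mathbb R^k$ of dimension at most $d$, the function $(h,\eta)\mapsto\eta^\top\nabla^2p(h)\eta$ on $\mathbb R^k\times V$ is a sum of squares of bilinear forms.*

The proof is in the Appendix. Property 1 will obstruct reformulation, and property 2 will give convexity.

### The Construction

Fix $n$ and an integer $m\ge4$. Set

$$
J=2m+2,\qquad d=2J+1,\qquad k=\lceil C_nd^2\rceil,
$$

and take $p$ from Lemma 1. Let $\mathcal H$ be the space of quartic forms in $\omega=(\tau,a)\in\mathbb R^d\times\mathbb R^k$. Each matrix $y\in\mathbb R^{k\times d}$ defines an element of $\mathcal H$ by

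$$
p_y(\omega):=p(y\tau-a). \tag{3}
$$

We will use the two boxes

$$
\begin{aligned}
\mathcal Y&=\{y=[\,y_0\ \ Y_1\ \ Y_2\,]:\ y_0\in[-J,1]^k,\ Y_1,Y_2\in[0,1]^{k\times J}\},\\
\Omega&=\{(\tau,a):\ \tau=(1,t_1,t_2),\ t_1,t_2\in[0,1]^J,\ a\in[0,J+1]^k\}.
\end{aligned}
$$

Choose $\rho$ such that $|y|\le\rho$ on $\mathcal Y$ and $|\omega|\le\rho$ on $\Omega$. Let $\mathcal S$ be the set of linear functionals $W$ on $\mathcal H$ that satisfy

$$
W(g^2)\ge0\ \text{ for all quadratic forms } g,\qquad W(|\omega|^4)\le\rho^4. \tag{4}
$$

These conditions say that the matrix with entries $W(\omega_i\omega_j\omega_{i'}\omega_{j'})$, indexed by the pairs $(i,j)$ and $(i',j')$, is positive semidefinite with trace at most $\rho^4$. Thus $\mathcal S$ is a compact spectrahedron. It contains the evaluation functional $\mathrm{ev}_\omega$ for every $\omega\in\Omega$.

*1) Linear constraint with ball uncertainty:* The decision is $x=(W,z_0)$, the uncertainty is $u=y$, and

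$$
f(x,u)=-W(p_y)-z_0,\qquad \mathcal X=\mathcal S\times[-1,1],\qquad \mathcal U=\{y:|y|\le\rho\}. \tag{5}
$$

*2) Quartic constraint with affine uncertainty:* The decision is $x=(y,z,z_0)$ with $z\in\mathcal H$, the uncertainty is $u=W$, and

$$
f(x,u)=W(p_y-z)-z_0,\qquad \mathcal U=\mathcal S. \tag{6}
$$

Here $\mathcal X$ is any compact box that contains $(y,p_y,z_0)$ for all $y\in\mathcal Y$ and $|z_0|\le1$.

**Lemma 2.** *[Convex–concave property] For every $W\in\mathcal S$, the polynomial $y\mapsto W(p_y)$ is convex on $\mathbb R^{k\times d}$. Both (5) and (6) satisfy Assumption 1 with any smooth convex cost.*

*Proof.* The second derivative in a direction $\dot y$ is $W$ applied to the form

$$
\omega\mapsto(\dot y\tau)^\top\nabla^2p(y\tau-a)(\dot y\tau).
$$

The vector $\dot y\tau$ lies in the column space of $\dot y$, which has dimension at most $d$. Both $\dot y\tau$ and $y\tau-a$ are linear in $\omega$. By Lemma 1, the displayed form is a sum of squares of quadratic forms, so (4) makes the second derivative nonnegative.

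Each $f$ is affine in $W$, and $z$ and $z_0$ enter linearly. Finally, $\mathcal F=-1$ at $(0,1)$ in (5), and at $(y,p_y,1)$ with $y\in\mathcal Y$ in (6). □

## V. Lower Bound for Robust Counterparts

### Approach and Difficulties

In both problems, $p(y\tau-a)$ is the slack of a feasible point in a valid linear inequality. An RC splits this slack into nonnegative terms, one for each of its constraints. The auxiliary variables and multipliers in these terms may depend on $y$ and $\omega$ in an arbitrarily irregular way.

We first use the bilinear term $y\tau$ to average out this irregularity. This is the only step in which the size of the RC matters. We then show that a regular splitting is impossible at any size.

### Polynomial Factorization

**Lemma 3.** *[Polynomial factorization] Let $\zeta:\mathcal Y\to\mathbb R^R$ and $\zeta':\Omega\to\mathbb R^R$ be Borel maps with finitely many values, and let $H$ and $H'$ be the convex hulls of their ranges. Suppose that $\beta$ is affine in each of its two arguments and that*

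$$
|\beta(\zeta(y),\zeta'(\omega))-p_y(\omega)|\le\varepsilon'\le1\quad\text{on }\mathcal Y\times\Omega.
$$

*Let $\kappa\in(0,1)$ and $\delta=1/(3N)$, where $N$ is a positive integer. Then there are polynomial maps $P:\mathcal I\to H$ and $P':\mathcal I\to H'$ of degree at most $m$ such that, for all $s,v\in\mathcal I$,*

$$
\big|\delta^{-4}\beta(P(s),P'(v))-p(s-v)\big|\le C\kappa+\delta^{-4}\varepsilon'+C\kappa^{-k/2}R\,\delta^{m-3}. \tag{7}
$$

*The constant $C$ depends only on $p$ and $m$.*

*Proof.* By convexity, $|\beta|\le C$ on $H\times H'$. By John's ellipsoid theorem, the affine hull of $H$ has coordinates in which $H$ contains the unit ball and lies in the ball of radius $R$. We use these coordinates, and do the same for $H'$. Extend $\zeta$ by zero to all $y_0\in\mathbb R^k$, and $\zeta'$ by zero to all $a\in\mathbb R^k$.

*Step 1: Averaging.* For fixed $t_1$ and $Y_2$, define

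$$
G(s)=\int\zeta(s-Y_1t_1,Y_1,Y_2)\,dY_1,\qquad G'(v)=\int\zeta'(t_1,t_2,v+Y_2t_2)\,dt_2.
$$

Unless stated otherwise, $Y_1,Y_2,t_1,t_2$ range over their unit cubes. For $s,v\in\mathcal I$, the arguments above belong to $\mathcal Y$ and $\Omega$ and satisfy $y\tau-a=s-v$. Therefore

$$
G(s)\in H,\qquad G'(v)\in H',\qquad |\beta(G(s),G'(v))-p(s-v)|\le\varepsilon'. \tag{8}
$$

*Step 2: Smoothness.* Let hats denote Fourier transforms in the $\mathbb R^k$ variable, with frequency $\chi$. Then

$$
\begin{aligned}
\hat G(\chi)&=\int e^{-2\pi\mathrm i\chi^\top Y_1t_1}\,\hat\zeta(\chi,Y_1,Y_2)\,dY_1,\\
\hat G'(\chi)&=\int e^{2\pi\mathrm i\chi^\top Y_2t_2}\,\hat\zeta'(t_1,t_2,\chi)\,dt_2.
\end{aligned}
$$

Fix $\chi\ne0$ and an index $i$ with $|\chi_i|=|\chi|_\infty$. In the first formula, the integral over row $i$ of $Y_1$ is, up to a phase, a Fourier transform evaluated at $\chi_it_1$. Apply Jensen's inequality to the other rows, enlarge the range of $t_1$ to $\mathbb R^J$, and use Plancherel's theorem. This gives

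$$
\int|\hat G(\chi)|^2dt_1\le|\chi_i|^{-J}\int|\hat\zeta(\chi,Y_1,Y_2)|^2dY_1.
$$

The second formula is a Fourier transform in $t_2$, evaluated at $-Y_2^\top\chi$. Integrating row $i$ of $Y_2$ over $\mathbb R^J$, with the other rows fixed, gives in the same way

$$
\int|\hat G'(\chi)|^2dY_2\le|\chi_i|^{-J}\int|\hat\zeta'(t_1,t_2,\chi)|^2dt_2.
$$

Integrate over the remaining variables and use Plancherel's theorem in $\chi$:

$$
\iiint|\chi|_\infty^J\big(|\hat G|^2+|\hat G'|^2\big)\,d\chi\,dt_1\,dY_2\le\int_{\mathcal Y}|\zeta|^2+\int_\Omega|\zeta'|^2\le CR^2.
$$

Since $J=2(m+1)$, we can fix $(t_1,Y_2)$ so that all weak derivatives of $G$ and $G'$ of order $m+1$ have $L^2$ norm at most $CR$.

*Step 3: Approximation.* Partition $\mathcal I$ into $N^k$ cubes of side $3\delta$. The Bramble–Hilbert lemma [20, Ch. 4] states that, on such a cube, the $L^2$ distance from a function to the polynomials of degree at most $m$ is at most $C\delta^{m+1}$ times the $L^2$ norm of its derivatives of order $m+1$. Apply it to each coordinate of $G$ and $G'$, and sum the squared errors over the cubes. For at least one cube $s_0+\delta[-1,2]^k$, we obtain polynomial maps $P_0,P_0'$ of degree at most $m$ with

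$$
\int_{[-1,2]^k}\Big(|G(s_0+\delta s)-P_0(s)|^2+|G'(s_0+\delta s)-P_0'(s)|^2\Big)ds\le CR^2\delta^{2m+2}.
$$

Let $\tilde G(s)$ and $\tilde P(s)$ be the averages of $G(s_0+\delta\,\cdot)$ and $P_0$ over $s+[-\kappa,\kappa]^k$. For $s\in\mathcal I$ we have $\tilde G(s)\in H$, and the Cauchy–Schwarz inequality gives

$$
|\tilde G(s)-\tilde P(s)|\le e:=C\kappa^{-k/2}R\,\delta^{m+1}.
$$

The map $P=\tilde P/(1+e)$ is a polynomial of degree at most $m$. On $\mathcal I$ it equals $(\tilde G+e\,b)/(1+e)$, where $b(s)$ lies in the unit ball and hence in $H$. So $P$ maps $\mathcal I$ into $H$. Define $\tilde G'$ and $P'$ likewise.

Because $\beta$ is bounded on $H\times H'$, we have $|\beta(P,P')-\beta(\tilde G,\tilde G')|\le Ce$. By (8) and the homogeneity of $p$,

$$
|\beta(\tilde G(s),\tilde G'(v))-\delta^4p(s-v)|\le\varepsilon'+C\kappa\delta^4.
$$

These two estimates give (7). □

### Rigidity of Polynomial Factorizations

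A *kernel* is a polynomial $\Phi(s,v)$ of degree at most $m$ in $s$ and at most $m$ in $v$. We give kernels the supremum norm on $\mathcal I\times\mathcal I$.

Let $\mathbf m(s)$ be the vector of nonconstant monomials of degree at most $m$. These monomials and the constant $1$ are linearly independent, so the convex hull of $\mathbf m(\mathcal I)$ has nonempty interior. Each kernel can be written uniquely as $\Phi(s,v)=\ell_v(\mathbf m(s))$ with $\ell_v$ affine.

The three constraint types lead to three families of kernels.

- $\mathcal K_1$: kernels $\operatorname{tr}(A(s)B(v))$, where $A$ and $B$ are symmetric matrix polynomials of degree at most $m$, of any order, that are positive semidefinite on $\mathcal I$.
- $\mathcal K_2$: kernels for which there is a nonzero convex polynomial $\psi$ of degree at most $D$ such that $\psi\le0$ on $\mathbf m(\mathcal I)$, and $\ell_v\ge0$ on $\{\psi\le0\}$ for every $v\in\mathcal I$.
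- $\mathcal K_3$: kernels that are nonnegative on $\mathcal I\times\mathcal I$ and whose sections $\Phi(\cdot,v)$ span a space of dimension at most $n+1$.

All these kernels are nonnegative on $\mathcal I\times\mathcal I$, and each family is invariant under positive scaling. Let $\mathcal K$ be the set of their finite sums.

Call a kernel *flat* if $0\le\Phi(s,v)\le C|s-v|^4$ on $\mathcal I\times\mathcal I$ for some $C$. The expansion of a flat kernel in powers of $s-v$ has no terms of degree below four. Its *leading form*

$$
\Phi^v(h):=\lim_{t\to0}t^{-4}\Phi(v+th,v)
$$

is a nonnegative quartic form in $h$ for each $v\in\mathcal I'$.

**Lemma 4.** *[Limits of semidefinite kernels] If a flat kernel $\Phi$ belongs to the closure of $\mathcal K_1$, then $\Phi^v$ is SOS for almost every $v\in\mathcal I'$.*

The proof is in the Appendix. The orders of the matrices in the approximating kernels are allowed to tend to infinity.

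**Lemma 5.** *[Rigidity] The distance $\theta$ from the kernel $p(s-v)$ to $\mathcal K$ is positive.*

*Proof.* *Step 1: Closedness.* The family $\mathcal K_3$ is closed, because its dimension condition is a bound on the rank of the coefficient matrix.

For $\mathcal K_2$, note that a nonzero convex polynomial $\psi$ with $\psi\le0$ on $\mathbf m(\mathcal I)$ is nonpositive on an open set. It is therefore negative somewhere, and $\{\psi<0\}$ is dense in $\{\psi\le0\}$. Given a convergent sequence in $\mathcal K_2$, normalize the polynomials $\psi_j$ and pass to a subsequence with a nonzero limit $\psi$. The limiting functions $\ell_v$ are nonnegative on $\{\psi<0\}$, and hence on $\{\psi\le0\}$. So $\mathcal K_2$ is closed.

Put $\mathcal T=\overline{\mathcal K_1}\cup\mathcal K_2\cup\mathcal K_3$. Its elements with integral one over $\mathcal I\times\mathcal I$ form a compact set. The convex hull of that set is compact and excludes zero, so the finite sums of elements of $\mathcal T$ form a closed cone.

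Suppose that $\theta=0$. Then $p(s-v)=\sum_j\Phi_j(s,v)$ for finitely many $\Phi_j\in\mathcal T$. Each $\Phi_j$ is nonnegative and thus flat, and $p=\sum_j\Phi_j^v$ for all $v\in\mathcal I'$. To contradict Lemma 1, it suffices to show that every flat $\Phi\in\mathcal T$ has $\Phi^v\in\Sigma_n$ for almost every $v\in\mathcal I'$. Lemma 4 covers $\overline{\mathcal K_1}$.

*Step 2: A flat kernel in $\mathcal K_2$ is zero.* Otherwise, $\ell_v\not\equiv0$ for all $v$ in some open ball $O\subset\mathcal I$. For these $v$, flatness gives $\ell_v(\mathbf m(v))=0$. Thus $\mathbf m(v)$ minimizes the nonconstant affine function $\ell_v$ on $\{\psi\le0\}$. Slater's condition holds by Step 1, so the Karush–Kuhn–Tucker conditions give $\gamma(v)>0$ with

$$
\psi(\mathbf m(v))=0,\qquad\nabla\ell_v=-\gamma(v)\nabla\psi(\mathbf m(v)).
$$

For $s,v\in O$, it follows that $\Phi(s,v)=\gamma(v)\Delta(s,v)$, where

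$$
\Delta(s,v)=\psi(\mathbf m(s))-\psi(\mathbf m(v))-\nabla\psi(\mathbf m(v))^\top(\mathbf m(s)-\mathbf m(v))\ge0.
$$

By flatness, the quadratic term of $\Delta(v+h,v)$ in $h$ vanishes. Since $\nabla^2\psi\succeq0$, this means that $\nabla^2\psi(\mathbf m(v))$ annihilates the columns of the Jacobian of $\mathbf m$ at $v$. Hence $\nabla\psi\circ\mathbf m$ is constant on $O$. Then $\Delta(s,v)+\Delta(v,s)=0$, so the polynomial $\Phi$ vanishes on $O\times O$. This is a contradiction.

*Step 3: Flat kernels in $\mathcal K_3$.* Fix $v_0\in\mathcal I'$ and put $g=\Phi^{v_0}$. As $t\to0$,

$$
t^{-4}\Phi(v_0+ts,v_0+tv)\to g(s-v).
$$

The rank bound passes to the limit, so the translates of $g$ span a space of dimension at most $n+1$. This space contains the quartic $g$ and its cubic partial derivatives. If $g\ne0$, the derivatives therefore span at most $n$ dimensions. The directions along which $g$ is constant then form a subspace of codimension at most $n$. Thus $g\in\Sigma_n$. □

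### Main Result

**Theorem 1.** *[Size of robust counterparts] Let $n\ge1$ and $\alpha\ge1$, and construct (5) and (6) with $m=\lceil8\alpha\rceil+3$. For every $D\ge4$ there is $c>0$ such that, for all $\varepsilon\in(0,1]$, every $(n,D)$-formulation that is an $\varepsilon$-RC of either constraint has size*

$$
r\ge c\,\varepsilon^{-\alpha}. \tag{9}
$$

*For fixed $n$, both problems have $O(\alpha^8)$ variables, and the ball in (5) has dimension $O(\alpha^3)$.*

*Proof.* The dimension counts follow from $d=O(\alpha)$ and $k=O(\alpha^2)$. Since $r\ge1$, it is enough to prove (9) for small $\varepsilon$.

*Step 1: Points and inequalities.* For (5), define

$$
x_\omega=(\mathrm{ev}_\omega,\varepsilon),\qquad\sigma_y(x)=W(p_y)+z_0+\varepsilon.
$$

For (6), define

$$
x_y=(y,p_y,\varepsilon),\qquad\sigma_\omega(x)=z(\omega)+z_0+\varepsilon.
$$

Here $y\in\mathcal Y$ and $\omega\in\Omega$. All these points lie in $\mathcal X$ and satisfy $\mathcal F\le-\varepsilon$, so they belong to $\mathcal R$. The affine functions are nonnegative on $\mathcal R$, because

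$$
\sigma_y(x)=\varepsilon-f(x,y)\ \text{ in (5)},\qquad \sigma_\omega(x)\ge\varepsilon-f(x,\mathrm{ev}_\omega)\ \text{ in (6)}.
$$

In both cases, the value of the function at the point is $p_y(\omega)+2\varepsilon$.

Partition $\mathcal Y$ and $\Omega$ into finitely many Borel cells and choose a representative of each. Make the cells so small that passing to representatives changes $p_y(\omega)$ by at most $\varepsilon$. We keep only the points and functions indexed by representatives.

*Step 2: Splitting the inequalities.* Lift each point to a feasible vector $\xi=(x,w)$. Let $H$ be the convex hull of these lifts and $\mathbb A$ its affine hull. Let $Z_b\subseteq\mathbb A$ be the set defined by constraint $b$. Every $Z_b$ contains $H$, which has nonempty interior in $\mathbb A$.

When convex sets share an interior point, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained [21, Cor. 16.4.1]. Each of our functions $\sigma$ can therefore be written on $\mathbb A$ as

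$$
\sigma=\sum_b\sigma_b,\qquad\sigma_b\text{ affine and nonnegative on }Z_b. \tag{10}
$$

Suppose that $b$ is an LMI, and let $\xi_0$ be interior to $H$. If $\mathcal A_b(\xi_0)q=0$, the affine function $q^\top\mathcal A_b(\xi)q$ has a local minimum of zero at $\xi_0$ and vanishes on $\mathbb A$. Hence $\mathcal A_b(\xi)q=0$ on $H$, and so on all of $\mathbb A$. Remove this common null space and append a diagonal entry equal to one. The resulting LMI still defines $Z_b$ and is strictly feasible. Semidefinite duality gives

$$
\sigma_b(\xi)=\operatorname{tr}(\mathcal A_b(\xi)B_b),\qquad B_b\succeq0.
$$

The *certificate* of $\sigma$ is the list of these matrices $B_b$, together with the functions $\sigma_b$ for the other constraints. It has at most $2r^2$ real entries. Convex combinations of certificates keep the properties $B_b\succeq0$ and $\sigma_b\ge0$ on $Z_b$.

*Step 3: Passing to kernels.* The pairing $\sum_b\sigma_b(\xi)$ is affine in the lift and in the certificate. Apply Lemma 3 with $R=2r^2$ and $\varepsilon'=3\varepsilon$. In problem (5) the lifts are indexed by $\Omega$, so we exchange $s$ and $v$ afterwards, which leaves $p(s-v)$ unchanged.

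In both problems, we obtain a polynomial lift $\xi(s)\in H$ and a polynomial certificate, with affine functions $\sigma_{b,v}$. The kernel

$$
\delta^{-4}\sum_b\sigma_{b,v}(\xi(s)) \tag{11}
$$

approximates $p(s-v)$ with the error in (7). Each of its terms belongs to one of our families:

- For (T1), the term is $\operatorname{tr}(\mathcal A_b(\xi(s))B_b(v))$, which lies in $\mathcal K_1$.
- For (T2), write $\xi(s)=T(\mathbf m(s))$, where $T$ is an affine map into $\mathbb A$. The term lies in $\mathcal K_2$ with $\psi=\phi\circ T$, or with $\psi=-1$ if $\phi\circ T\equiv0$.
- For (T3), $Z_b$ is a nonempty union of fibers of $\pi|_{\mathbb A}$. An affine function bounded below on $Z_b$ is constant on these fibers, so it is an affine function of $\pi(\xi)$. The term lies in $\mathcal K_3$.

*Step 4: Choice of scale.* The kernel (11) lies in $\mathcal K$. Lemma 5 and (7) yield

$$
\theta\le C\kappa+3\varepsilon\delta^{-4}+C\kappa^{-k/2}r^2\delta^{m-3}.
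$$

Fix $\kappa$ with $C\kappa\le\theta/4$, and put $\delta_0=(12\varepsilon/\theta)^{1/4}$. For small $\varepsilon$, there is an admissible $\delta\in[\delta_0,2\delta_0]$. The first two terms then sum to at most $\theta/2$, so $r^2\delta^{m-3}\ge c$. Hence $r\ge c\,\varepsilon^{-(m-3)/8}\ge c\,\varepsilon^{-\alpha}$. □

**Corollary 1.** *The constraints of Theorem 1 have no exact RC among $(n,D)$-formulations, for any $D$. Moreover, for fixed $n$ and $D$, neither family has $\varepsilon$-RCs of size at most $g(N)\varepsilon^{-C}$ for all $\varepsilon$, where $N$ is the number of variables, $g$ is any function, and $C$ is a constant.*

*Proof.* An exact RC is an $\varepsilon$-RC for every $\varepsilon$. For the second claim, take $\alpha>C$. In both cases, let $\varepsilon\to0$ in (9). □

**Remark 3 (No Finite Library Suffices).** *One may add the constraint (5) to a modeling language as a new primitive. This only increases $n$, and Theorem 1 then provides another constraint of the same form that the enlarged language cannot express. In this sense, the case-by-case character of reformulation noted in [9] is unavoidable.*

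**Remark 4 (Conic Representations).** *A semidefinite representation of $f$ in the sense of [5] gives, by [5, Sec. 3.2], one formulation that is an $\varepsilon$-RC for every $\varepsilon$. Thus the convex–concave polynomial in (5) has no such representation, although it is linear in one argument and its domain is the product of a spectrahedron and a ball.*

## VI. Convergence Without a Counterpart

The problems above are not hard to solve. An approximate worst case comes from a concave maximization, so the ellipsoid method [22] reaches accuracy $\varepsilon$ in a number of steps polynomial in $\log(1/\varepsilon)$. They are also solved by the following projected variant of the dynamics in [9]:

$$
\begin{cases}
\dot x=\Pi_{\mathcal X}\big(x,-\nabla f_0(x)-\lambda\nabla_xf(x,u)\big),\\
\dot\lambda=\Pi_{\mathbb R_+}\big(\lambda,f(x,u)\big),\\
\dot u=\Pi_{\mathcal U}\big(u,\nabla_uf(x,u)\big).
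\end{cases} \tag{12}
$$

Here $\Pi_Z(z,\cdot)$ is the projection onto the tangent cone of $Z$ at $z$. We include the next estimate for comparison. It uses the weighted Lyapunov function of [9], and discrete-time results of this kind appear in [8].

**Proposition 1.** *Under Assumption 1, let $\bar x_T$ be the average of $x(t)$ over $[0,T]$ along an absolutely continuous solution of (12) in $\mathcal X\times\mathbb R_+\times\mathcal U$ with $\lambda(0)=0$. Then $f_0(\bar x_T)\le\mu+C/T$ and $\mathcal F(\bar x_T)\le C/T$.*

*Proof.* Let $x^\star$ be optimal. By Slater's condition, there is $\lambda^\star\ge0$ with $f_0+\lambda^\star\mathcal F\ge\mu$ on $\mathcal X$. For $\bar\lambda\ge0$ and $\bar u\in\mathcal U$, put

$$
V=\tfrac12\big(|x-x^\star|^2+(\lambda-\bar\lambda)^2+\bar\lambda|u-\bar u|^2\big).
$$

The projections can only decrease $\dot V$. Convexity and concavity therefore give, almost everywhere,

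$$
\begin{aligned}
\dot V\le{}&\mu-f_0(x)+\lambda\big(f(x^\star,u)-f(x,u)\big)\\
&+(\lambda-\bar\lambda)f(x,u)+\bar\lambda\big(f(x,u)-f(x,\bar u)\big)\\
\le{}&\mu-f_0(x)-\bar\lambda f(x,\bar u).
\end{aligned}
$$

Integrate, apply Jensen's inequality, and let $\bar u$ maximize $f(\bar x_T,\cdot)$. This yields

$$
f_0(\bar x_T)-\mu+\bar\lambda\mathcal F(\bar x_T)\le V(0)/T.
$$

The choices $\bar\lambda=0$ and $\bar\lambda=\lambda^\star+1$ prove the two claims. □

The number of states in (12) does not depend on the accuracy, and the exponent of its rate does not depend on the dimension. By Theorem 1, counterparts in the sense of Definition 1 have neither property.

## VII. Examples

Three examples show the boundaries of Theorem 1.

### Example A: Scenario Approximation

The function $f$ is Lipschitz in $u$, uniformly on $\mathcal X$. Imposing the nominal constraint on a sufficiently fine net of $\mathcal U$ therefore gives an $\varepsilon$-RC of size $O(\varepsilon^{-q})$, where $q=\dim\mathcal U$. For the family (5) with $n$ fixed, Theorem 1 shows that the best possible exponent is at least $c\,q^{1/3}$. Auxiliary variables and nonlinear constraints cannot remove the growth of the exponent with the dimension.

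### Example B: An Exponential Constraint

Example B of [9] has the constraint $u_1e^{x_1^2}+u_2e^{x_2^2}\le b$. Its uncertainty set is a product of two subsets of the line, with largest elements $\bar u_1,\bar u_2>0$. The coefficients of $u$ are positive, so the worst case is always $(\bar u_1,\bar u_2)$. Hence

$$
x_j^2\le w_j,\qquad e^{w_j}\le w_j'\quad(j=1,2),\qquad\bar u_1w_1'+\bar u_2w_2'\le b
$$

is an exact RC with $n=2$. The absence of closed-form conjugates is thus not by itself an obstruction.

### Example C: Degree Below Four

A polynomial of degree at most three that is convex or concave on the whole space is at most quadratic. If $f$ is affine in $x$ and quadratic in $u$, and $\mathcal U$ is a ball, the S-lemma gives an exact LMI [1]. If $f$ is convex quadratic in $x$ and affine in $u$ over a spectrahedron, one replaces $xx^\top$ by a matrix variable $X\succeq xx^\top$ and dualizes the resulting biaffine constraint; see also [4]. Degree four is therefore the smallest possible in both constructions.

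## VIII. Conclusions

We showed that robustification can take a convex–concave problem outside the class described by LMIs, convex polynomial inequalities and any fixed finite library of convex constraints. For approximate counterparts with a bounded polynomial degree, the exponent of $1/\varepsilon$ in the size can be arbitrarily large. This happens even for a linear constraint with ball uncertainty on a spectrahedral domain. Methods that work directly with the constraint thus have a wider reach than reformulation into these classes.

Our examples have large dimension, and the constant in (9) comes from a compactness argument. It remains open to find the smallest dimension in which the obstruction occurs, and to decide whether these families need exponential size at a fixed accuracy.

## IX. Appendix

### A. Proof of Lemma 1

Choose an independent uniform sign for each four-element subset of $\{1,\dots,k\}$. Let $Q$ be the symmetric tensor of order four whose entry is that sign when the four indices are distinct, and zero otherwise. Then $|Q|^2=k(k-1)(k-2)(k-3)$.

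For a fixed tensor $T$ with $|T|=1$, the number $\langle Q,T\rangle$ is a sum of independent signs whose squared coefficients add up to at most $24$. Hoeffding's inequality gives

$$
\Pr\big(|\langle Q,T\rangle|>t\big)\le2e^{-t^2/48}.
$$

The unit sphere of $\mathbb R^l$ has a $1/8$-net with at most $17^l$ points. The norm of a multilinear form with at most four arguments is at most twice its largest absolute value on such nets. Take union bounds with $t=25\sqrt k$ for four vectors and $t=25k$ for two matrices. For large $k$, some $Q$ then satisfies

$$
|Q(h_1,h_2,h_3,h_4)|\le50\sqrt k\,\prod_i|h_i|,\qquad|\langle Q,S\otimes S\rangle|\le50k\,|S|^2 \tag{13}
$$

for all vectors $h_i$ and all matrices $S$. Define

$$
p(h)=M|h|^4-Q(h,h,h,h),\qquad M=150\,d\sqrt k.
$$

This form is nonnegative by (13).

*Property 2.* We have

$$
\eta^\top\nabla^2p(h)\eta=8M(h^\top\eta)^2+4M|h|^2|\eta|^2-12Q(h,h,\eta,\eta).
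$$

Write $\eta=\sum_i\eta_ie_i$ in an orthonormal basis of $V$, and put $g_i=\eta_ih$. The last two terms equal

$$
4M\sum_i|g_i|^2-12\sum_{i,j}Q(g_i,g_j,e_i,e_j).
$$

This quadratic form is nonnegative for arbitrary vectors $g_i$. Indeed, by (13) its second term has absolute value at most

$$
600\sqrt k\Big(\sum_i|g_i|\Big)^2\le4M\sum_i|g_i|^2.
$$

It is therefore a sum of squares of linear forms in the $g_i$, and these are bilinear in $(h,\eta)$.

*Property 1.* For a quartic form $g$ with symmetric coefficient tensor $T_g$, set

$$
\Lambda(g)=\mathbb E\,g+\frac{\langle Q,T_g\rangle}{50k},
$$

where $\mathbb E$ is the standard Gaussian expectation.

If $g=(h^\top Sh)^2$ with $S$ symmetric, then $\mathbb E\,g=(\operatorname{tr}S)^2+2|S|^2$ and $\langle Q,T_g\rangle=\langle Q,S\otimes S\rangle$. Hence $\Lambda(g)\ge0$ by (13).

Suppose next that $g\ge0$ depends only on the projection of $h$ onto an $n$-dimensional subspace. Equivalence of norms for forms in $n$ variables gives $\mathbb E\,g\ge c_n|T_g|$, with $c_n>0$ depending only on $n$. In an orthonormal basis of the subspace, each of the $n^4$ entries of $Q$ has absolute value at most $50\sqrt k$. Thus $|\langle Q,T_g\rangle|\le50n^2\sqrt k\,|T_g|$, and $\Lambda(g)\ge0$ once $\sqrt k\ge n^2/c_n$. So $\Lambda$ is nonnegative on $\Sigma_n$.

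Finally, $Q$ vanishes on repeated indices. Hence $\mathbb E\,Q(h,h,h,h)=0$ and $\langle Q,I\otimes I\rangle=0$. It follows that

$$
\Lambda(p)=150\,d\,k^{3/2}(k+2)-\frac{(k-1)(k-2)(k-3)}{50}.
$$

This is negative when $k\ge C_nd^2$ and $C_n$ is large enough. Therefore $p\notin\Sigma_n$. □

### B. Proof of Lemma 4

We use the following published results.

- **(R1) Matrix Fejér–Riesz theorem [23].** A positive semidefinite matrix trigonometric polynomial of degree at most $m$ equals $\Gamma(\varphi)^*\Gamma(\varphi)$, where $\Gamma(\varphi)=\sum_{l=0}^m\Gamma_le^{\mathrm il\varphi}$ is square.
- **(R2) Davies' inequality [24].** There is an absolute constant $C$ such that $\|(X^*X)^{1/2}-(Y^*Y)^{1/2}\|_4\le C\|X-Y\|_4$ for square matrices of any order. The general case follows from the Hermitian case by the usual $2\times2$ block dilation.
- **(R3) Clarkson–McCarthy inequality [25].** $\|X+Y\|_4^4+\|X-Y\|_4^4\le8(\|X\|_4^4+\|Y\|_4^4)$.
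- **(R4) Differentiability [26, Chs. 5 and 6].** A Lipschitz map from an open subset of $\mathbb R^k$ into a reflexive Banach space is differentiable almost everywhere.

Let $\Phi_j(s,v)=\operatorname{tr}(A_j(s)B_j(v))$ be kernels in $\mathcal K_1$ that converge to $\Phi$. The constants below are independent of $j$.

*Step 1: Balancing.* Add sufficiently small multiples of the identity to $A_j$ and $B_j$. This preserves the convergence and makes their means $\bar A_j$ and $\bar B_j$ over $\mathcal I$ positive definite.

The substitution $(A_j,B_j)\mapsto(TA_jT^\top,T^{-\top}B_jT^{-1})$ preserves $\Phi_j$. Use it first to make $\bar B_j=I$, and then with $T=\bar A_j^{-1/4}$. Now $\bar A_j=\bar B_j$, and

$$
\|\bar A_j\|_2^2=\operatorname{tr}(\bar A_j\bar B_j)=\iint\Phi_j\le C.
$$

A polynomial of degree at most $m$ that is nonnegative on $\mathcal I$ is bounded there by $C$ times its mean. Applying this to $q^\top A_j(s)q$ for every vector $q$ gives $0\preceq A_j(s)\preceq C\bar A_j$. The same holds for $B_j$. Therefore

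$$
\|A_j(s)\|_2\le C,\qquad\|B_j(s)\|_2\le C\qquad(s\in\mathcal I). \tag{14}
$$

*Step 2: Lipschitz square roots.* Fix all coordinates of $s$ but one, and write the remaining coordinate as $(1+\cos\varphi)/2$. By (R1), $A_j=\Gamma^*\Gamma$ along this segment. By (14), $\|\Gamma(\varphi)\|_4^2=\|A_j\|_2\le C$ for all $\varphi$. The Fourier coefficients $\Gamma_l$ are then bounded in $\|\cdot\|_4$, so $\Gamma$ is $C$-Lipschitz in that norm.

By (R2), the same is true of $A_j^{1/2}$. The angle $\varphi\in[0,\pi]$ is a Lipschitz function of the coordinate on $[1/4,3/4]$. Changing one coordinate at a time, we find that $A_j^{1/2}$ is bounded and Lipschitz on $\mathcal I'$ in $\|\cdot\|_4$, uniformly in $j$. The same argument applies to $B_j^{1/2}$.

*Step 3: Passing to the limit.* Fix a nonprincipal ultrafilter on the indices $j$. For $q=2,4$, let $E_q$ be the Banach space ultraproduct of the real matrix spaces with the norm $\|\cdot\|_q$. Its elements are bounded sequences, normed by the limit of their norms along the ultrafilter, modulo sequences of norm zero.

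The space $E_2$ is a Hilbert space. By (R3), $E_4$ is uniformly convex and hence reflexive. Hölder's inequality $\|XY\|_2\le\|X\|_4\|Y\|_4$ makes matrix multiplication a bounded bilinear map $E_4\times E_4\to E_2$.

By Step 2, the sequences $A_j^{1/2}$ and $B_j^{1/2}$ define Lipschitz maps $L,K:\mathcal I'\to E_4$, respectively, and

$$
\Phi(s,v)=\|K(v)L(s)\|^2. \tag{15}
$$

By (R4), both maps are differentiable at almost every $v\in\mathcal I'$. Fix such a point.

*Step 4: The leading form.* Fix $h\in\mathbb R^k$ and an integer $N\ge1$. For small $t$, let $K_i$ and $L_i$ be the values of $K$ and $L$ at $v+(i/N)th$, for $0\le i\le N$. Flatness and (15) give

$$
K_iL_i=0,\qquad\|K_{i-1}L_i\|\le Ct^2|h|^2/N^2.
$$

Expanding the products and using $K_iL_i=0$, we obtain the identity

$$
K_0L_N=\sum_{i=1}^NK_{i-1}L_i-\sum_{i=1}^N(K_{i-1}-K_0)(L_i-L_{i-1}).
$$

The first sum has norm at most $Ct^2|h|^2/N$. By differentiability at $v$, the second sum divided by $t^2$ converges, as $t\to0$, to

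$$
\frac{N-1}{2N}\,\Psi(h),\qquad\Psi(h):=(K'(v)h)(L'(v)h).
$$

By (15), $t^{-2}\|K_0L_N\|\to\Phi^v(h)^{1/2}$. Consequently,

$$
\Big|\Phi^v(h)^{1/2}-\frac{N-1}{2N}\|\Psi(h)\|\Big|\le\frac{C|h|^2}{N}.
$$

Letting $N\to\infty$ gives $\Phi^v(h)=\tfrac14\|\Psi(h)\|^2$. The map $\Psi$ is quadratic in $h$ and takes values in a finite-dimensional subspace of the Hilbert space $E_2$. Expanding it in an orthonormal basis writes $\Phi^v$ as a sum of squares of quadratic forms. □
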